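# Worst-Case Efficiency of General Rank Scores for Clustered Data

Claude

*Autonomous unpublished manuscript*

**Abstract.** With independent observations, the Wilcoxon test is at least 0.864 times as efficient as the $t$-test, and the normal scores test is never less efficient than the $t$-test. We ask which rank scores keep such a guarantee in a linear mixed model, when whole clusters are assigned to treatments and both the distributions and the cluster sizes are arbitrary. A score function has a positive efficiency bound if and only if its derivative satisfies a reverse Hölder inequality, that is, is a Muckenhoupt $A_\infty$ weight. The constant in that inequality determines the bound up to a universal factor. All unbounded scores fail. For normal scores and clusters of size $m$, the least efficiency is asymptotically $16(3+2\sqrt2)/\log^2m$. The best possible bound is attained by the Wilcoxon score. It lies between $1/2$ and $\pi^2/12=0.822$, and the value 0.864 already fails for clusters of size two. The lower bound carries over to spatial ranks in spherical models of any dimension.

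**Key words and phrases:** Chernoff–Savage theorem; clustered data; Hodges–Lehmann bound; mixed models; reverse Hölder inequality.

## 1 Introduction

Rank tests are often recommended on the strength of two inequalities. For independent observations, the asymptotic relative efficiency (ARE) of the Wilcoxon test with respect to the $t$-test is at least $108/125$ (Hodges and Lehmann 1956), and that of the normal scores test is at least 1 (Chernoff and Savage 1958). No score has a better guarantee than the second. Analogues exist for serial ranks (Hallin and Tribel 2000) and for multivariate ranks (Hallin and Paindaveine 2002), but there the ranked variables are still independent under the null hypothesis.

Gastwirth and Rubin (1975) studied robust and rank estimates under serial dependence. Rank methods for clustered data include those of Rosner, Glynn and Lee (2003) and Kloke, McKean and Rashid (2009). Nevalainen, Larocque, Oja and Pörsti (2010) treat a general score function with cluster weights. They express the efficiency through three quantities $A$, $B$ and $C$, and evaluate it for normal and $t$ distributions. In their cluster randomized design, signs and ranks are hurt less by the correlation than the mean is. This raises the question of how badly a rank score can do when the distributions are unrestricted. We know of no published answer.

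Consider $d$ clusters of sizes $m_1,\dots,m_d$, with $n$ observations in all, and the model
$$y_{ij}=\mu+\Delta x_i+\alpha_i+\epsilon_{ij}.\tag{1}$$
Here $x_i\in\{0,1\}$ is the treatment of cluster $i$, $\alpha_i$ is a random cluster effect and $\epsilon_{ij}$ is a random error. The hypothesis $\Delta=0$ is tested with
$$\sum_i c_i\sum_j J\Big(\frac{R_{ij}}{n+1}\Big),\qquad \sum_i m_ic_i=0,\tag{2}$$
where $R_{ij}$ is the rank in the pooled sample and $c_i$ is a weighted and centered treatment indicator. The benchmark is the test based on $\sum_ic_i\sum_jy_{ij}$. With the weights that are optimal for it, this is the usual generalized least squares test.

Section 2 states the assumptions. Section 3 characterizes the scores that have a positive efficiency bound. Section 4 treats the Wilcoxon score and shows that no score has a better bound. Section 5 finds the exact rate at which the guarantee of normal scores disappears. In the worst case, clustering thus reverses the classical order of the two tests.

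## 2 A Semiparametric Mixed Model

**Assumption 2.1** *Distributions.*

- (D1) The $\alpha_i$ are i.i.d., the $\epsilon_{ij}$ are i.i.d., and the two families are independent.
- (D2) Both have finite, positive variances.
- (D3) The errors have a bounded, continuous and positive density $f$.

**Assumption 2.2** *Scores.* The function $J$ is nondecreasing, nonconstant, continuously differentiable and square integrable on $(0,1)$.

No symmetry is assumed. Let $y=\alpha+\epsilon$ have distribution function $F$, density $u$ and variance $\sigma^2$, and write $\sigma_\alpha^2=\operatorname{Var}\alpha$. Put $T=J\circ F$ and $g(s)=E\,T(s+\epsilon)$, and define
$$A=E\,T'(y)=\int J'(F)\,u^2,\qquad B=\operatorname{Var}T(y),\qquad C=\operatorname{Var}g(\alpha).$$
Thus $C$ is the covariance of two scores from the same cluster. These quantities do not change when $\alpha$ or $\epsilon$ is translated.

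By Result 4.2 of Nevalainen et al. (2010), the noncentrality parameter of the test with score $T$ is proportional to $A^2/(D_BB+D_CC)$, where
$$D_B=\lim n^{-1}\sum m_ic_i^2,\qquad D_C=\lim n^{-1}\sum m_i(m_i-1)c_i^2.$$
For the identity score the three quantities are $1$, $\sigma^2$ and $\sigma_\alpha^2$. With $\tau=D_C/D_B\ge0$, the efficiency is therefore
$$\mathrm{ARE}_\tau=\frac{A^2(\sigma^2+\tau\sigma_\alpha^2)}{B+\tau C}.\tag{3}$$
For clusters of a common size $m$ we have $\tau=m-1$.

We take (3) as the definition of efficiency, allowing $A=\infty$. It is the Pitman efficiency of (2) under the usual conditions; see also Kloke et al. (2009). For instance, suppose the clusters have a common size and $f$ has finite Fisher information. Under the null hypothesis each rank is uniform on $\{1,\dots,n\}$, and $J(R_{ij}/(n+1))-T(y_{ij})\to0$ in mean square. The cluster sums of these differences are exchangeable and $\sum c_i=0$. Hence replacing the rank scores by $T(y_{ij})$ changes (2) by $o_p(\sqrt n)$, and Le Cam's third lemma gives (3).

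The objects of this paper are
$$e_\tau(J)=\inf\mathrm{ARE}_\tau,\qquad e(J)=\inf_{\tau\ge0}e_\tau(J),$$
where the first infimum is over all models satisfying Assumption 2.1. As $\tau$ grows, (3) moves monotonically from
$$\mathrm{ARE}_0=A^2\sigma^2/B\qquad\text{to}\qquad\mathrm{ARE}_\infty=A^2\sigma_\alpha^2/C .$$
So $e(J)$ is the infimum of $\min(\mathrm{ARE}_0,\mathrm{ARE}_\infty)$ over the models. The classical theorems control only the first term.

Call $f$ *regular* if it is continuously differentiable and $|f'|\le Mf$ for some $M$. Then $f$ is at most $M$ times either of its tail probabilities, and mixtures of translates of $f$ inherit this bound. The function $q=u\circ F^{-1}$ therefore satisfies
$$A=\int_0^1J'q,\qquad q(v)\le M\min(v,1-v).\tag{4}$$
Since $J$ is integrable, so is $J'(v)\min(v,1-v)$. Dominated convergence thus applies to $A$ along any sequence of regular models with a common $M$. All unfavorable models used below have finite Fisher information.

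## 3 General Scores Case

Define
$$[J]=\sup\frac{(v_2-v_1)\,\{J(v_2)-J(v_1)\}}{\big(\int_{v_1}^{v_2}\sqrt{J'}\,\big)^2},$$
the supremum being over $0<v_1<v_2<1$ with $J(v_1)<J(v_2)$. By the Cauchy–Schwarz inequality $[J]\ge1$, with equality only for linear $J$.

The condition $[J]<\infty$ is a reverse Hölder inequality for $\sqrt{J'}$, which is equivalent to $J'$ being an $A_\infty$ weight (Strömberg and Wheeden 1985). The same condition governs the minimal operator of Cruz-Uribe and Neugebauer (1995) and Cruz-Uribe, Neugebauer and Olesen (1997). Our proof is self-contained.

**Result 3.1** *For every score function,*
$$\frac1{256\,[J]^2}\le e(J)\le\frac4{[J]^2}.$$
*In particular, $e(J)>0$ if and only if $[J]<\infty$.*

### 3.1 Lower bound

We may assume that $[J]$ and $A$ are finite. For a bounded interval $I$,
$$\Big(\int_{F(I)}\sqrt{J'}\Big)^2=\Big(\int_I\sqrt{J'(F)}\,u\Big)^2\le|I|\int_IT'u .$$
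Hence $\int_Iu\,\int_IT'\le[J]\,|I|\int_IT'u$. Integrating over all translates of an interval of length $2t$ gives
$$\iint(2t-|x-x'|)_+\,u(x')\,T'(x)\,dx\,dx'\le4t^2[J]A .$$
The kernel is at least $t$ when $|x-x'|\le t$, so
$$E\{T(y+t)-T(y-t)\}\le4[J]At .\tag{5}$$

Write $y=X+X_0$ with independent terms, $EX=0$ and $\operatorname{Var}X=\sigma_X^2$. The event $G=\{|X|\le2\sigma_X\}$ has probability at least $3/4$. Given $s$, take $t=|s|+2\sigma_X$. On $G$, both $s+X_0$ and $y$ lie in $[y-t,y+t]$. By (5) and independence,
$$\big|E\,T(s+X_0)-E\{T(y)\mid G\}\big|\le\tfrac{16}3[J]A\,(|s|+2\sigma_X).$$
Put $s=X$ and take $L^2$ norms. This gives
$$\operatorname{Var}E\{T(y)\mid X\}\le256\,[J]^2A^2\sigma_X^2 .$$
The choice $X=\alpha-E\alpha$ bounds $\mathrm{ARE}_\infty$ from below, and the choice $X=y-Ey$ bounds $\mathrm{ARE}_0$. $\square$

### 3.2 Upper bound

Fix $V=[v_1,v_2]\subset(0,1)$ with $J(v_1)<J(v_2)$, and let $\eta>0$. There is a smooth positive function $q_0$ on $(0,1)$, proportional to $v(1-v)$ near both ends, such that
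$$\int_V\frac1{q_0}\le1,\qquad\int_0^1J'q_0\le\Big(\int_V\sqrt{J'}\Big)^2+\eta .\tag{6}$$
To construct it, take $\eta'$ small and start on $V$ from the multiple of $(J'+\eta')^{-1/2}$ whose reciprocal has integral 1. Approximate this from above by a smooth function. Outside $V$, let it fall quickly to a small multiple of $v(1-v)$.

Let the quantile function of $\epsilon$ have derivative $1/q_0$, and denote its distribution function by $F_\epsilon$. The density is regular and has logistic tails. Its $v_1$- and $v_2$-quantiles are at most 1 apart.

Let $\alpha=1$ with probability $\lambda$ and $\alpha=0$ otherwise. Then
$$\mathrm{ARE}_\infty=\frac{A^2}{\{g(1)-g(0)\}^2}.$$
As $\lambda\to0$, (4) gives $A\to\int J'q_0$, and Fatou's lemma gives
$$\liminf\{g(1)-g(0)\}\ge E\{J(F_\epsilon(\epsilon+1))-J(F_\epsilon(\epsilon))\}\ge\int_V\{J(v_2)-J(v)\}\,dv .$$
If the rare value of $\alpha$ is $-1$ instead, the corresponding bound is $\int_V\{J(v)-J(v_1)\}\,dv$.

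The two bounds add up to $(v_2-v_1)\{J(v_2)-J(v_1)\}$, so one of them is at least half of this. Combine it with (6), let $\eta\to0$, and optimize over $V$. $\square$

### 3.3 Examples

**Unbounded scores have $e(J)=0$.** Square integrability of $J$ implies $\int J'(v)\{v(1-v)\}^{3/4}\,dv<\infty$. The Cauchy–Schwarz inequality then gives $\int_0^1\sqrt{J'}<\infty$, so $[J]=\infty$ whenever $J$ is unbounded. This covers the normal scores and the Savage (log-rank) scores.

**Scores that are constant on an interval have $e(J)=0$.** Extend a maximal interval of constancy, of length $l$, by a small amount $\eta$ into $(0,1)$. The ratio defining $[J]$ is then at least $l/\eta$. So boundedness is not sufficient.

**Power scores have $e(J)>0$.** For $J(v)=-(1-v)^r$ with $r>0$, the derivative is an integrable power weight, and such weights belong to $A_\infty$. These are the Fleming–Harrington scores for uncensored data. After rescaling they tend to the Savage scores as $r\to0$.

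## 4 Wilcoxon Scores Case

In this section $W(v)=v$. For this score $A=\|u\|^2$, $B=1/12$ and $g(s)=E\,F(s+\epsilon)$, where $\|\cdot\|$ is the norm of $L^2(\mathbb R)$. We write $\check H(x)=H(-x)$.

### 4.1 Lower bound

The constant of Result 3.1 can be improved considerably.

**Result 4.1** *For the Wilcoxon score, $C\le2A^2\sigma_\alpha^2$ in every model. Consequently, with $\rho=\sigma_\alpha^2/\sigma^2$,*
$$\mathrm{ARE}_\tau\ge\frac{1+\tau\rho}{125/108+2\tau\rho}>\frac12 .$$

*Proof.* Fix $t$ with $0<P(\alpha\le t)<1$. Let $\alpha_1$ and $\alpha_2$ be independent, with the laws of $\alpha$ given $\alpha\le t$ and given $\alpha>t$. Put $b=\alpha_2-\alpha_1\ge0$. We first show that
$$Eg(\alpha_2)-Eg(\alpha_1)\le\sqrt2\,A\,Eb .\tag{7}$$
Let $H(x)=P(\alpha_1\le x<\alpha_2)$, so that $\int H=Eb$. Since $g'(s)=\int u(s+x)f(x)\,dx$, the left side of (7) equals
$$\int g'H=\int u\,(f*H)\le\|u\|\,\|f*H\| .\tag{8}$$
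We compare $H$ with the even function $k(x)=\frac12P(b>|x|)$. Primes on random variables denote independent copies.

*Step 1.* We have $H(x)=P(\alpha_1\le x)-P(\alpha_2\le x)$, and therefore
$$\begin{aligned}EH(x+\alpha_1')&=P(\alpha_1-\alpha_1'\le x)-P(b\le x),\\ EH(x+\alpha_2')&=P(-b\le x)-P(\alpha_2-\alpha_2'\le x).\end{aligned}$$
The differences $\alpha_i-\alpha_i'$ are symmetric, so both functions have even part $k$ almost everywhere. The same is then true of their mixture $EH(x+\alpha)$. Taking Fourier transforms,
$$|\hat k(\omega)|\le|\hat H(\omega)|\,|Ee^{i\omega\alpha}|\le Eb\;|Ee^{i\omega\alpha}| .$$
Plancherel's theorem gives
$$\|f*k\|\le Eb\,\|u\| .\tag{9}$$

*Step 2.* Put $c=\alpha_2-\alpha_1'$ and $c'=\alpha_2'-\alpha_1$. Both are nonnegative, and $c+c'=b+b'$. For $x\ge0$,
$$H*\check H(x)=E\,\big|[\alpha_1,\alpha_2]\cap[\alpha_1'+x,\alpha_2'+x]\big|\le E\min\{b,\,b',\,(c-x)_+\}.$$
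Exchanging the primed and unprimed variables gives the same bound with $c'$ in place of $c$. Average the two bounds, and use the concavity of the minimum together with $(c-x)_++(c'-x)_+\le(b+b'-x)_+$. This yields
$$\begin{aligned}H*\check H(x)&\le E\min\{b,\,b',\,\tfrac12(b+b'-x)_+\}\\&=\tfrac12E\,\big|[-b,b]\cap[x-b',x+b']\big|=2\,k*k(x).\end{aligned}$$
Both ends of this inequality are even in $x$. Integrating against the nonnegative function $f*\check f$ gives
$$\|f*H\|^2\le2\|f*k\|^2.$$
Together with (8) and (9), this proves (7).

*Step 3.* Multiplied by $P(\alpha\le t)P(\alpha>t)$, inequality (7) reads
$$\operatorname{Cov}\{1(\alpha>t),g(\alpha)\}\le\sqrt2A\operatorname{Cov}\{1(\alpha>t),\alpha\}.$$
For the remaining values of $t$ both sides vanish. Integrate against $g'(t)\,dt\ge0$ to get
$$C\le\sqrt2A\operatorname{Cov}\{g(\alpha),\alpha\}\le\sqrt2A\sigma_\alpha\sqrt C .$$
The second assertion follows from (3) and the Hodges–Lehmann inequality $B\le\frac{125}{108}A^2\sigma^2$. $\square$

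### 4.2 Upper bound

Suppose $f$ is any square integrable density with finite variance, and convolve it with a logistic density of small scale. The result is regular. As the scale tends to zero, the densities converge to $f$ in $L^1$ and $L^2$, so the Wilcoxon quantities $A$, $C$ and $\sigma^2$ converge. The number
$$\kappa=\inf\mathrm{ARE}_\infty\quad\text{(Wilcoxon score)}$$
is therefore the same whether $f$ ranges over regular densities or over square integrable ones.

**Result 4.2** *We have $e(W)=\kappa$ and $\frac12\le\kappa\le\frac{\pi^2}{12}$. Moreover $e_\tau(W)<0.849$ for every $\tau\ge1$.*

*Proof.* Let $\alpha$ be 0 or 1 with equal probabilities. With $\theta=\pi/3$, let
$$f(x)=\theta\sin\{\theta(1-|x|)\},\qquad|x|\le1 .$$
This is a density with variance $2-18/\pi^2$. The density $h=f*\check f$ of $\epsilon-\epsilon'$ satisfies
$$h(0)=\theta^2\Big(1-\frac{\sin2\theta}{2\theta}\Big),\qquad h(1)=\frac{\theta^2}2\Big(\frac{\sin\theta}\theta-\cos\theta\Big),\qquad\int_0^1h=\frac{\theta\sin\theta}2 .$$
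Therefore
$$A=\frac{h(0)+h(1)}2=\frac{\pi^2}{24},\qquad C=\frac14\Big(\int_0^1h\Big)^2=\frac{\pi^2}{192},$$
and $\mathrm{ARE}_\infty=\pi^2/12$. Formula (3) gives the following values, which decrease in $m$.

| Cluster size $m$ | 1 | 2 | 5 | 10 | 50 | $\infty$ |
|---|---|---|---|---|---|---|
| $\mathrm{ARE}_{m-1}$ | 0.8650 | 0.8487 | 0.8347 | 0.8290 | 0.8238 | 0.8225 |

Result 4.1 gives $\kappa\ge1/2$. Finally, $\mathrm{ARE}_0\ge108/125>\kappa$ in every model, so $e(W)=\kappa$. $\square$

### 4.3 Optimality among all scores

**Result 4.3** *For every score function, $e(J)\le e(W)$.*

The idea is to squeeze a model that is bad for the Wilcoxon score into a short range of quantiles, on which $J$ is almost linear.

*Proof.* Take any model with regular $f$. Let $F$, $u$, $q$, $g_W$, $A_W$ and $C_W$ be its Wilcoxon quantities. Choose $v_0$ with $J'(v_0)>0$ and a small $\delta>0$, and put
$$v_1=(1-\delta)v_0,\qquad V=[v_1,v_1+\delta].$$
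Keep $\alpha$, and replace $f$ by
$$f_N=\delta f+(1-\delta)l_N,$$
where $l_N$ is the logistic density with scale $N\ge1$ and $v_0$-quantile zero. These densities are regular with a common constant. As $N\to\infty$, we have $F_N\to v_1+\delta F$ pointwise and $u_N\to\delta u$ uniformly.

For $v$ in the interior of $V$, it follows that $q_N(v)\to\delta q((v-v_1)/\delta)$. For $v\notin V$, the quantile $F_N^{-1}(v)$ tends to $\pm\infty$, and so $q_N(v)\to0$. By (4),
$$\lim A_N=\delta\int_VJ'(v)\,q\Big(\frac{v-v_1}\delta\Big)dv\le\delta^2A_W\max_VJ' .$$

For $s>t$, the integrand of $g_N(s)-g_N(t)$ is nonnegative. Keep only the component $\delta f$ of $f_N$ and apply Fatou's lemma:
$$\begin{aligned}\liminf\{g_N(s)-g_N(t)\}&\ge\delta\,E\{J(v_1+\delta F(s+\epsilon))-J(v_1+\delta F(t+\epsilon))\}\\&\ge\delta^2\{g_W(s)-g_W(t)\}\min_VJ' .\end{aligned}$$
Since $C_N=\frac12E\{g_N(\alpha)-g_N(\alpha')\}^2$, another application of Fatou's lemma gives $\liminf C_N\ge\delta^4C_W(\min_VJ')^2$. Hence
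$$e(J)\le\Big(\frac{\max_VJ'}{\min_VJ'}\Big)^2\frac{A_W^2\sigma_\alpha^2}{C_W}.$$
Let $\delta\to0$, and then take the infimum over regular models. $\square$

### 4.4 Spatial ranks

Now let $\boldsymbol\alpha$ and $\boldsymbol\epsilon$ be independent spherically symmetric $p$-vectors whose first coordinates satisfy Assumption 2.1. Put $\mathbf y=\boldsymbol\alpha+\boldsymbol\epsilon$. The spatial rank score is $\mathbf R(\mathbf x)=E\{(\mathbf x-\mathbf y)/|\mathbf x-\mathbf y|\}$ (Möttönen, Oja and Tienari 1997). Its matrices $\mathbf A$, $\mathbf B$ and $\mathbf C$ are multiples of the identity, so (3) gives its efficiency relative to Hotelling's $T^2$.

**Result 4.4** *In every dimension and for every $\tau\ge0$, the spatial rank test has an efficiency at least as large as that of the Wilcoxon test for one coordinate. In particular, the bounds of Result 4.1 hold for it.*

*Proof.* Let $\boldsymbol\theta$ be uniform on the unit sphere, put $a=2/E|\theta_1|$, and let $F$ and $g$ refer to one coordinate. Writing the spatial sign as an average of univariate signs gives
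$$\mathbf R(\mathbf x)=aE_{\boldsymbol\theta}\big[\boldsymbol\theta\{F(\boldsymbol\theta^{\top}\mathbf x)-\tfrac12\}\big],\qquad E\{\mathbf R(\mathbf y)\mid\boldsymbol\alpha\}=aE_{\boldsymbol\theta}\big[\boldsymbol\theta\{g(\boldsymbol\theta^{\top}\boldsymbol\alpha)-\tfrac12\}\big].$$
Differentiating $E\,\mathbf R(\mathbf y+\boldsymbol\delta)$ at $\boldsymbol\delta=\mathbf 0$ gives $\mathbf A=(a/p)A_W\mathbf I$.

By Bessel's inequality, $|E\{\boldsymbol\theta\,\psi(\boldsymbol\theta)\}|^2\le E\psi(\boldsymbol\theta)^2/p$ for any function $\psi$. Taking traces, we obtain $\mathbf B\le(a/p)^2\mathbf I/12$ and $\mathbf C\le(a/p)^2C_W\mathbf I$. $\square$

## 5 Normal Scores Case

By Section 3.3, the normal scores have no positive bound over all designs. For a given design they do have one, and its asymptotic size can be found exactly.

**Result 5.1** *As $\tau\to\infty$,*
$$e_\tau(\Phi^{-1})\sim\frac{16(3+2\sqrt2)}{\log^2\tau}.$$

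Write $\ell=\log\tau$ and $\gamma=(\sqrt2-1)/4$. The claim is that $e_\tau\sim(\gamma\ell)^{-2}$. Here $T$ is an increasing bijection of $\mathbb R$, $T(y)$ is standard normal, and
$$B=1,\qquad u=\phi(T)T',\qquad A=\int\xi^2\quad\text{with}\quad\xi=\sqrt{\phi(T)}\,T' .$$

Put $\bar\Phi=1-\Phi$ and $K(z)=\int_z^\infty\sqrt\phi$. We use the following standard consequences of the behavior of Mills' ratio. The function $K/\sqrt\phi$ is decreasing, $\bar\Phi(z)\sim\phi(z)/z$ as $z\to\infty$, and on $[0,\infty)$
$$\frac{\bar\Phi(z)}{K(z)^2}=\frac z4+O(1),\qquad0\le\log\frac1{\bar\Phi(z)}-\frac{z^2}2=O(\log(2+z)).\tag{10}$$

### 5.1 Upper bound

Fix $\beta,\beta'>0$ with $2\beta+\beta'<1$. Let $r=\tau^{-\beta}$ and $\lambda=\tau^{-\beta'}$. Define $z_0<z_1$ by $\bar\Phi(z_0)=r$ and $\bar\Phi(z_1)=\lambda r$, and write $K_0=K(z_0)$. By (10), $K_0^2\sim4r/z_0$.

Let $\alpha$ be Bernoulli with mean $\lambda$. Let $\epsilon=Q(Z)$, where $Z$ is standard normal and
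$$Q'=\sqrt\phi/K_0+\ell\chi/K_0^2 .$$
Here $\chi$ is smooth with values in $[0,1]$. It vanishes on $[z_0,z_1]$ and equals 1 outside $[z_0-1/\ell,\,z_1+1]$.

Because $\phi\circ\Phi^{-1}$ is concave, the integrand $u^2/\phi(\Phi^{-1}(F))$ of $A$ is jointly convex in $(u,F)$. So $A$ is at most its value for $\epsilon$ alone:
$$A\le\int\phi/Q'\le K_0\,K(z_0-1/\ell)+K_0^2/\ell\sim4r/z_0 .$$
Also $\operatorname{Var}\epsilon\le(\sup Q')^2=\tau^{2\beta+o(1)}$. Therefore $\sigma^2=o(\tau\sigma_\alpha^2)$.

We have $Q(z_1)-Q(z_0)\le1$. On the event $Z>z_0$, this implies
$$1-F(\epsilon+1)\le(1-\lambda)\bar\Phi(z_1)+\lambda\bar\Phi(z_0)\le2\lambda r.$$
Moreover $T(\epsilon)\le Z$, because $\alpha\ge0$. Hence
$$g(1)-g(0)\ge r\,\bar\Phi^{-1}(2\lambda r)-\phi(z_0)\sim r(z_1-z_0).$$
It follows that
$$\mathrm{ARE}_\tau\le\frac{(1+o(1))A^2}{\{g(1)-g(0)\}^2}\le\frac{16+o(1)}{z_0^2(z_1-z_0)^2}.$$
Now $z_0(z_1-z_0)\sim2\ell\{\sqrt{\beta(\beta+\beta')}-\beta\}$. For $\beta=\sin^2(\pi/8)$ and $\beta'\uparrow1-2\beta$, the expression in braces tends to $2\gamma$. Thus $\limsup\ell^2e_\tau\le\gamma^{-2}$. $\square$

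### 5.2 Lower bound

Assume that $A<\infty$ and $E\alpha=0$. All $O$ and $o$ terms below are uniform over the models and over $s$. We shall prove
$$\sqrt C\le(\gamma+o(1))\,\ell A\sigma_\alpha+O(\sqrt{\ell/\tau}).\tag{11}$$
This suffices. Indeed, (11) gives $1+\tau C\le(\gamma^2+o(1))\ell^2A^2\tau\sigma_\alpha^2+o(\ell^2)$, while $A^2\sigma^2\ge1$ by the Chernoff–Savage theorem. Formula (3) then yields $\mathrm{ARE}_\tau\ge(1-o(1))(\gamma\ell)^{-2}$.

*Step 1: the largest possible scores.* Fix $s$ with $\lambda=\lambda(s)=P(\alpha\ge s)>0$. The variable $U=1-F_\epsilon(\epsilon)$ is uniform, and $1-F(s+\epsilon)\ge\lambda U$. Hence $T(s+\epsilon)\le\sqrt{2\log(1/\lambda U)}$. Put
$$X=\{T(s+\epsilon)-T(y)\}_+,\qquad L(x)=\sqrt{2+2\log(1/x)} .$$
Jensen's inequality gives
$$g(s)\le L(\lambda),\qquad EX\le L(\lambda)+1 .\tag{12}$$
For $z\ge0$ and $r=\bar\Phi(z)$, the event $\{T(y)\ge z\}$ has probability $r$. The integral of a decreasing function of $U$ over such an event is at most its integral over $\{U\le r\}$. Therefore
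$$E\{X;\,T(y)\ge z\}\le\int_0^r\big\{\sqrt{2\log(1/\lambda v)}-z\big\}dv\le r\{L(\lambda r)-z\}.\tag{13}$$

*Step 2: a bound for $g(s)$.* Suppose that $\lambda\ge4/(\ell\tau)$. Define
$$\delta=(\ell\tau\lambda)^{-1/2}\le\tfrac12,\qquad z_*=\bar\Phi^{-1}(\delta),\qquad t=s_++\ell^{1/4}\sigma_\alpha,\qquad G=\{\alpha\ge-\ell^{1/4}\sigma_\alpha\}.$$
On $G$ we have $s+\epsilon\le y+t$. Call a point $x$ *steep* if $T(x+t)\ge\sqrt{T(x)^2+2\log\ell}$. We bound $E\{X;G\}$ in three parts.

(a) If $x$ is not steep and $x\le x'\le x+t$, then $\phi(T(x))\le\ell\,\phi(T(x'))$. Thus $u(x)T'(x')\le\sqrt\ell\,\xi(x)\xi(x')$. The values of $y$ that are not steep contribute at most
$$\sqrt\ell\iint_{0<x'-x<t}\xi(x)\xi(x')\,dx\,dx'\le\sqrt\ell\,tA .$$

(b) By (13), the values with $T(y)\ge z_*$ contribute at most $\delta L(\lambda\delta)=O(\delta\sqrt\ell)$.

(c) The steep points with $T(x)\le z_*$ form a compact set. Going from left to right, cover it by finitely many intervals $I=[x,x+t]$ that have disjoint interiors and whose left endpoints belong to the set. For one such interval, put $z=T(x)$ and $z'=\sqrt{z^2+2\log\ell}$. Then
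$$t\int_I\xi^2\ge\Big(\int_I\xi\Big)^2\ge\{K(z)-K(z')\}^2 .\tag{14}$$

If $z<0$, the right side of (14) is bounded away from zero. By (12), the contribution of $y\in I$ is then $O(\sqrt\ell)\,t\int_I\xi^2$.

If $z\ge0$, then $K(z')\le\ell^{-1/2}K(z)$. Write $r=\bar\Phi(z)$ and $L=L(\lambda r)$. By (10), (13) and (14), the contribution of $y\in I$ is at most
$$(1+o(1))\{z/4+O(1)\}(L-z)\;t\int_I\xi^2 .$$
Since $r\ge\delta$,
$$L^2+z^2\le2+2\log\frac1{\lambda r^2}\le2+2\log(\ell\tau).$$
The elementary inequality $z(L-z)\le2\gamma(L^2+z^2)$ bounds the factor in front of $t\int_I\xi^2$ by $(\gamma+o(1))\ell$. When $\lambda\ge1/\ell$ this can be improved. In that case (10) gives $z(L-z)\le(L^2-z^2)/2=O(\log\ell)$, and the factor is $O(\sqrt\ell)$.

Adding the three parts, we obtain
$$E\{X;G\}\le\Lambda(\lambda)\,A\,(s_++\ell^{1/4}\sigma_\alpha)+O(\delta\sqrt\ell),\tag{15}$$
where $\Lambda(\lambda)=(\gamma+o(1))\ell$ for $\lambda<1/\ell$, and $\Lambda(\lambda)=O(\sqrt\ell)$ otherwise.

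By Chebyshev's inequality $P(G^c)\le\ell^{-1/2}$. Since $Eg(\alpha)=0$, it follows that $|E\{g(\alpha);G\}|\le\ell^{-1/4}\sqrt C$. Also $E\{T(s+\epsilon)-T(y);G\}=P(G)g(s)-E\{g(\alpha);G\}$. Therefore
$$(1-\ell^{-1/2})\,g(s)_+\le E\{X;G\}+\ell^{-1/4}\sqrt C .\tag{16}$$

*Step 3: averaging over $s=\alpha$.* The variable $\lambda(\alpha)$ satisfies $P\{\lambda(\alpha)\le v\}\le v$. With $\lambda$ and $\delta$ evaluated at $s=\alpha$, this gives
$$E\Lambda(\lambda)^2=O(\ell),\qquad E\Big\{\delta^2;\lambda\ge\frac4{\ell\tau}\Big\}=O(1/\tau),\qquad E\Big\{L(\lambda)^2;\lambda<\frac4{\ell\tau}\Big\}=O(1/\tau).$$
Use (15) and (16) where $\lambda\ge4/(\ell\tau)$, and (12) elsewhere. Then
$$\sqrt{Eg(\alpha)_+^2}\le(\gamma+o(1))\,\ell A\sqrt{E\alpha_+^2}+O(\ell^{3/4})A\sigma_\alpha+O(\sqrt{\ell/\tau})+o(1)\sqrt C .$$
Reflecting the model gives the same inequality for the negative parts. Combine the two by the triangle inequality in $\mathbb R^2$, and move the term $o(1)\sqrt C$ to the left side. This proves (11). $\square$

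## 6 Concluding Remarks

In the mixed model (1), a rank test has an efficiency guarantee over all cluster sizes exactly when $J'$ is an $A_\infty$ weight, and the Wilcoxon test has the best such guarantee. Result 4.1 is usable in planning. For example, when $\tau\rho=0.1$ the Wilcoxon efficiency is at least 0.81 for all distributions. The collapse of the normal scores is real but slow: the asymptotic expression in Result 5.1 falls below $1/2$ only when $\tau$ is near $10^6$. It should not be read as advice against normal scores for small clusters.

We have not determined the exact value of $\kappa$. We conjecture that the example of Section 4.2 is least favorable, so that $\kappa=\pi^2/12$. By Result 4.3, this would also be the best guarantee that any statistic of the form (2) can offer. Designs that compare treatments within clusters can have $D_C<0$ and are not covered here.
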